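\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}_{FT}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\proofof}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Random pure states: a delay Painlev\'e crossover on the way to maximal entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the probability that the von Neumann entropy of a Haar random pure state in $\mathbb C^N\otimes\mathbb C^M$ lies within $\delta$ of its maximum $\ln N$, for fixed $M-N\ge0$ and $N\to\infty$. Coulomb gas calculations predict a fourth-order phase transition at $\delta_c=2/3-\ln(3/2)$. We find an exact relation, at finite $N$ and $M$, between the entropy and the Charlier ensemble. From it we obtain the probability up to a factor $1+o(1)$, uniformly from $\delta\to0$ through the critical window $|\delta-\delta_c|=\mathcal O(N^{-1/2})$. The window is described by a new crossover function, a regularized Fredholm determinant built from parabolic cylinder functions. We express it through a solution of a delay Painlev\'e equation whose independent variable is $M-N$, continued to real values. In the window, the smallest Schmidt eigenvalues of the conditioned state live on the scale $N^{-2}$ and converge to a new determinantal point process. For fixed $\delta_c<\delta<1/2$ we prove the predicted exponential rate, without its prefactor. We also derive a closed nonlinear equation for a generating function of the entropy at every finite $N$.
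\end{abstract}

\maketitle

\section{Introduction}

A pure state drawn uniformly from $\mathbb C^N\otimes\mathbb C^M$, with $N\le M$, is the standard model of generic bipartite entanglement. Its entanglement is encoded in the Schmidt eigenvalues $\lambda_1,\dots,\lambda_N$. Two common quantifiers are the von Neumann entropy and the Schmidt number,
\begin{equation}
S_{\rm vN}=-\sum_{i=1}^N\lambda_i\ln\lambda_i\,,\qquad K=\Big(\sum_{i=1}^N\lambda_i^2\Big)^{-1}.
\end{equation}

The moments of the entropy are well understood. Its mean is given by Page's formula \cite{Page}. Its variance was found by Vivo, Pato and Oshanin \cite{VPO} and proved by Wei \cite{Wei}. Huang and Wei \cite{HW} gave an algorithm for any cumulant, and linear difference equations for the mean have recently been derived from Toda equations \cite{HWWF}.

For large square systems the mean is close to $\ln N-1/2$, but the chance of coming appreciably closer to $\ln N$ is exponentially small in $N^2$. Nadal, Majumdar and Vergassola \cite{NMV} studied such probabilities by the Coulomb gas method. Facchi, Florio, Parisi, Pascazio and Yuasa \cite{FFPPY} solved the saddle-point equations at fixed von Neumann entropy. They found that a gap opens in the Schmidt spectrum when $\ln N-S_{\rm vN}$ drops below
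\begin{equation}
\delta_c=\frac23-\ln\frac32\approx0.261\,.
\end{equation}
This transition is of fourth order, and is smoother than its counterpart for the R\'enyi entropies \cite{FPPSY}. These calculations give the leading exponential order only. To our knowledge, neither the prefactor nor the behavior at the transition has been determined.

For the Schmidt number there is an exact tool. In \cite{VPO} the law of $K$ in square systems was related to that of the smallest eigenvalue of the Gaussian Unitary Ensemble. The latter has a third-order transition, smoothed by the Tracy--Widom function \cite{TW,MS}, and at finite $N$ it leads to Painlev\'e IV \cite{FN}. The relation comes from completing a square, so it does not apply to the entropy. This raises two questions. What replaces the Gaussian ensemble for the von Neumann entropy, and what replaces the Tracy--Widom function?

In this paper we answer both. The Gaussian ensemble is replaced by the discrete Charlier ensemble, through an identity valid for all $N\le M$. For fixed $b=M-N$ and $N\to\infty$, this identity gives $P(S_{\rm vN}\ge\ln N-\delta)$ up to a factor $1+o(1)$, uniformly for $0<\delta\le\delta_c+\mathcal O(N^{-1/2})$. For example, if $M=N$ and $\delta=\delta_c-\tau/(9\sqrt N)$ with $\tau$ fixed, then
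\begin{equation}\label{intro}
P(S_{\rm vN}\ge\ln N-\delta)\sim\frac{3\,e^{-\zeta'(-1)}}{\sqrt{2\pi}}\;N^{-15/16}\,F_0(\tau)\,e^{-N^2I_0(\delta)}\,,
\end{equation}
where $\zeta$ is the Riemann zeta function and $I_0$ is an explicit analytic function. The crossover functions $F_b$ are regularized Fredholm determinants, defined for all real $b\ge0$. They can be recovered from $y=F_b^2/(F_{b+1}F_{b-1})$, which obeys
\begin{equation}\label{dP}
y(b,\tau)=\tau+\int_{b-1}^{b+1}\frac{s\,ds}{y(s,\tau)}\,,\qquad b\ge2\,.
\end{equation}
This is the integrated form of a delay Painlev\'e equation. We also find the limiting point process of the smallest Schmidt eigenvalues in the critical window.

Several ingredients have precedents. The Charlier ensemble describes the shapes of random words \cite{Joh}, and its limit at the critical point relevant here is the discrete Hermite process of Borodin and Olshanski \cite{BO}. Baik and Liu \cite{BL} compared discrete and continuous Hankel determinants by means of a Fredholm determinant. The convergence of Charlier polynomials to Hermite functions of non-integer order was studied by Nilsson \cite{Nil}; we prove the version we need.

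The rest of the paper runs as follows. Sec.~\ref{model} fixes the notation. Sec.~\ref{exact} contains the exact results at finite $N$. In Sec.~\ref{cross} we construct $F_b$ and derive \eqref{dP}. In Sec.~\ref{dist} we return to random pure states and prove our main results, Theorems \ref{tail} and \ref{edge}. Sec.~\ref{conc} concludes, and three Appendices contain auxiliary calculations.

\section{The model and definitions}\label{model}

The reduced density matrix $\rho$ of the smaller subsystem has a density proportional to $(\det\rho)^b$ on the convex set of complex $N\times N$ density matrices. Its eigenvalues form the fixed-trace (FT) ensemble \cite{Page,VPO},
\begin{equation}\label{FT}
P^{(FT)}(\bm\lambda)\propto\triangle^2(\bm\lambda)\prod_{i=1}^N\lambda_i^b\,,\qquad \lambda_i\ge0\,,\quad\sum_i\lambda_i=1\,,
\end{equation}
where $\triangle$ is the Vandermonde determinant. We allow any real $b\ge0$, set $M=N+b$, and write $P$ and $\E$ for probabilities and averages under \eqref{FT}. We use the entropy deficit $X=\ln N-S_{\rm vN}$ and the abbreviations
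\begin{equation}
\mu=NM\,,\qquad \nu=\mu-\frac{N^2}2\,,\qquad c=b+\frac12\,,\qquad\kappa=\frac{b^2}2-\frac1{24}\,.
\end{equation}
The symbol $\sim$ means that the ratio of the two sides tends to $1$.

The deficit is a convex function of $\rho$, and $(\det\rho)^b$ is log-concave. Pr\'ekopa's theorem \cite{Pre}, that marginals of log-concave functions are log-concave, therefore shows that
\begin{equation}\label{LC}
\delta\mapsto\E\{\chi(\rho)\,\mathbf 1(X\le\delta)\}\quad\text{is log-concave for every bounded log-concave }\chi\,.
\end{equation}

We write $f\otimes f$ for the operator with kernel $f(t)f(t')$, without complex conjugation. For a Hilbert--Schmidt operator $A$, the regularized determinant is $\det_2(I+A)=\det[(I+A)e^{-A}]$. It is continuous in the Hilbert--Schmidt norm and vanishes only if $I+A$ is not injective \cite{Simon}.

\section{Relation between the entropy and the Charlier ensemble}\label{exact}

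\subsection{Releasing the trace}

For $a>0$, consider $N$ points on $(0,\infty)$ with joint density
\begin{equation}\label{gas}
\frac{\triangle^2(\bm x)}{N!\,H_N(a,b)}\prod_{i=1}^Na^{x_i}W(x_i)\,,\qquad W(x)=\frac{x^b}{\sqrt{2\pi}}\Big(\frac ex\Big)^x .
\end{equation}
The normalization is the Hankel determinant $H_N=\det[g_{j+k}]_{j,k=0}^{N-1}$ of the moments $g_k=\int_0^\infty x^ka^xW(x)\,dx$. We remove an elementary factor and define
\begin{equation}\label{Q}
Q_N(a,b)=\frac{H_N(a,b)}{e^{Na}\,a^{\nu}\prod_{j=0}^{N-1}j!}\,.
\end{equation}

Put $x_i=s\lambda_i$ with $s=\sum_ix_i$. Then $\prod_ix_i^{-x_i}=s^{-s}N^se^{-sX}$. Given $s$, the law of $\bm\lambda$ is thus \eqref{FT} reweighted by $e^{-sX}$. The Laguerre integral $\int\triangle^2\prod_ix_i^be^{-x_i}dx_i=N!\prod_{j<N}j!\,\Gamma(j+b+1)$ fixes the constant, and we get
\begin{equation}\label{radial}
Q_N(a,b)=Z_N\int_0^\infty e^{-Na}(Na)^{s-\nu}\,s^{\mu-1}\Big(\frac es\Big)^s\,\E\{e^{-sX}\}\,ds\,,\qquad
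Z_N=\frac{N^\nu\prod_{j=0}^{N-1}\Gamma(j+b+1)}{(2\pi)^{N/2}\,\Gamma(\mu)}\,.
\end{equation}
So $Q_N$, as a function of $a$, determines the whole distribution of the entropy.

\subsection{An exact determinant}

Stirling's series shows that $W(n+c)$ is close to $1/n!$:
\begin{equation}\label{eps}
\varepsilon_n:=n!\,W(n+c)-1=\frac{\kappa}{n+1}+\mathcal O\Big(\frac1{(n+1)^2}\Big)\,,
\end{equation}
uniformly for bounded $b$. We therefore compare \eqref{gas} with the ensemble on the integers whose weight is the Poisson law $\pi_n=e^{-a}a^n/n!$. Its orthogonal polynomials are the Charlier polynomials
\begin{equation}\label{Ch}
C_j(z)=\sum_{k=0}^j\binom jk\frac{(-z)_k}{a^k}\,,
\end{equation}
where $(\cdot)_k$ is the rising factorial. They satisfy $\sum_n\pi_nC_j(n)C_k(n)=\delta_{jk}\,j!/a^j$, and $C_j(n)=C_n(j)$ for integers $j,n\ge0$ \cite{KLS}. Hence the functions $u_j(z)=\sqrt{\pi_j}\,a^{z/2}C_j(z)$ obey
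\begin{equation}\label{orth}
\sum_{n\ge0}\frac{u_j(n)u_k(n)}{n!}=\delta_{jk}\,,\qquad\sum_{j\ge0}u_j(n)u_j(n')=n!\,\delta_{nn'}\,.
\end{equation}
Define a complex measure $m$, which depends on $b$ only, by
\begin{equation}\label{m}
\int f\,dm=\int_0^bf(x-c)W(x)\,dx+i\int_{-\infty}^\infty\mathrm{sgn}(v)\,\frac{f(-\frac12+iv)\,W(b+iv)}{e^{2\pi|v|}+1}\,dv\,.
\end{equation}
Here $W$ is continued with the principal branch. The support of $m$ lies in $\mathrm{Re}\,z\le-1/2$.

\begin{theorem}\label{charlier}
For all $N\ge1$, $a>0$ and $b\ge0$ we have $Q_N(a,b)=\det(I+A)$, where $A$ is the $N\times N$ matrix
\begin{equation}\label{A}
A_{jk}=\sum_{n\ge0}\frac{\varepsilon_n}{n!}\,u_j(n)u_k(n)+\int u_j(z)u_k(z)\,m(dz)\,,\qquad0\le j,k<N\,.
\end{equation}
\end{theorem}

\proofof The leading coefficient of $C_j$ is $(-a)^{-j}$. The Gram matrix
\begin{equation}\label{G}
G_{jk}=\int_0^\infty u_j(x-c)\,u_k(x-c)\,W(x)\,dx
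\end{equation}
therefore has determinant $H_N\,a^{-Nc}\prod_{j<N}\pi_ja^{-2j}=Q_N$.

The function $f(z)=u_j(z)u_k(z)W(z+c)$ is analytic for $\mathrm{Re}\,z>-1/2$ and continuous up to the boundary. For $\mathrm{Re}\,x\ge0$,
\begin{equation}\label{Wbound}
|W(x)|\le|x|^b\,(e/|x|)^{\mathrm{Re}\,x}\,e^{\pi|\mathrm{Im}\,x|/2}\,.
\end{equation}
So $f$ decays superexponentially in the real direction and grows more slowly than $e^{\pi|\mathrm{Im}\,z|}$ in the imaginary one. We may apply the Abel--Plana formula in its midpoint form,
\[
\int_{-1/2}^\infty f(z)\,dz=\sum_{n\ge0}f(n)+i\int_0^\infty\frac{f(-\frac12+iv)-f(-\frac12-iv)}{e^{2\pi v}+1}\,dv\,.
\]
Add the integral over $[-c,-1/2]$, insert $W(n+c)=(1+\varepsilon_n)/n!$, and use the first relation in \eqref{orth}. This gives $G=I+A$. \done

\subsection{A closed equation at finite $N$}

The logarithmic derivative of $W$ is not rational, so the usual derivation of a Painlev\'e equation fails. However, the offending term $\ln x$ is exactly what a derivative in $b$ produces. We suppress the argument $a$ and put
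\[
E_N(b)=\frac{Q_N(b+1)Q_N(b-1)}{Q_N(b)^2}=\frac{H_N(b+1)H_N(b-1)}{H_N(b)^2}\,.
\]
The Desnanot--Jacobi identity for Hankel determinants reads
\begin{equation}\label{DJ}
H_{N+1}(b-1)\,H_{N-1}(b+1)=H_N(b+1)H_N(b-1)-H_N(b)^2\,.
\end{equation}

\begin{theorem}\label{finite}
For all $N\ge1$, $a>0$ and real $b\ge1$,
\begin{equation}\label{toda}
a\,\partial_a\partial_b\ln Q_N(b)=b\left(1-\frac{Q_N(b+1)\,Q_N(b-1)}{Q_N(b)^2}\right).
\end{equation}
\end{theorem}

\proofof Apply $\sum_i\partial/\partial x_i$ to \eqref{gas} and integrate. This operator annihilates $\triangle^2$, there are no boundary terms, and $(\ln a^xW)'=\ln a+b/x-\ln x$. With brackets denoting averages under \eqref{gas},
\begin{equation}\label{string}
\partial_b\ln H_N=\Big\langle\sum_i\ln x_i\Big\rangle=N\ln a+b\,\Big\langle\sum_i\frac1{x_i}\Big\rangle\,.
\end{equation}
Let $d$ and $\bar d$ be the commuting derivations given by $dg_k=g_{k+1}$ and $\bar dg_k=g_{k-1}$. Then $d=a\partial_a$ and $\langle\sum_i1/x_i\rangle=\bar d\ln H_N$. Reversing the columns shows that
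\[
T_n:=\det\big[d^j\bar d^{\,k}g_{N-1}\big]_{j,k=0}^{n-1}=(-1)^{n(n-1)/2}H_n(b+N-n)\,,\qquad n\le N+1\,.
\]
The Desnanot--Jacobi identity for $T_{N+1}$ is $T_N\,d\bar dT_N-dT_N\,\bar dT_N=T_{N+1}T_{N-1}$. Together with \eqref{DJ}, it gives $d\bar d\ln H_N=1-E_N$. Now apply $d$ to \eqref{string} and use \eqref{Q}. \done

Equation \eqref{toda} can be checked against the known moments. Let $k_l(M)$ be the cumulants of $\sum_ix_i\ln x_i$ in the Wishart--Laguerre ensemble with weight $x^be^{-x}$. Put $a=\omega e^{-1-1/\omega}$, rescale the points by $\omega$, and expand \eqref{toda} as $\omega\downarrow0$. With $\Delta_M$ the central second difference in $M$, the first two orders are
\[
\Delta_Mk_1=\frac NM\,,\qquad\Delta_Mk_2=\frac{2(N+\partial_Mk_1)}M-\frac{N^2}{M^2}\,.
\]
Both hold for the expressions in \cite[Eqs.~(26) and (54)]{HW}, which are equivalent to the mean of \cite{Page} and the variance of \cite{VPO}.

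\section{The crossover function}\label{cross}

\subsection{Scaling limit of the determinant}

The scaling variable is
\begin{equation}\label{tau}
\tau=\frac{a-N}{\sqrt a}\,.
\end{equation}
Let $\varphi_z(t)=(2\pi)^{-1/4}D_z(t)$, where $D_z$ is the parabolic cylinder function. The functions $\varphi_n/\sqrt{n!}$, $n\ge0$, form the Hermite basis of $L^2(\mathbb R)$. On $L^2(\tau,\infty)$ define
\begin{equation}
A_\tau=\sum_{n\ge0}\frac{\varepsilon_n}{n!}\,\varphi_n\otimes\varphi_n+\int\varphi_z\otimes\varphi_z\,m(dz)\,,\qquad B_\tau=\sum_{n\ge0}\frac{\varphi_n\otimes\varphi_n}{(n+1)!}\,.
\end{equation}
We show below that $B_\tau$ is Hilbert--Schmidt and $A_\tau-\kappa B_\tau$ is trace class. The divergent trace of $B_\tau$ is replaced by
\begin{equation}
R(\tau)=\lim_{L\to\infty}\Big(\int_\tau^L\frac{\Phi(t)\Phi(-t)}{\Phi'(t)}\,dt-\ln L\Big)\,,
\end{equation}
where $\Phi$ is the standard normal distribution function. The integrand is $1/t+\mathcal O(t^{-3})$ at $+\infty$, so the limit exists and $R(\tau)=-\ln\tau+o(1)$ as $\tau\to\infty$. The crossover function is
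\begin{equation}\label{F}
F_b(\tau)=\det\nolimits_2(I+A_\tau)\,\exp\big[\Tr(A_\tau-\kappa B_\tau)+\kappa R(\tau)\big]\,.
\end{equation}

\begin{theorem}\label{scaling}
The function $F_b(\tau)$ is continuous and strictly positive for $b\ge0$ and $\tau\in\mathbb R$, and $F_b(\tau)\sim\tau^{-\kappa}$ as $\tau\to+\infty$. For every $T>0$,
\begin{equation}\label{Qlim}
Q_N(a,b)\sim a^{\kappa/2}F_b(\tau)\qquad(a\to\infty)\,,
\end{equation}
uniformly for bounded $b$ and all $N\ge1$ with $\tau\ge-T$.
\end{theorem}

Put $t_j=(a-j)/\sqrt a$. We identify a sequence $(f_j)_{j\ge0}$ with the step function equal to $a^{1/4}f_j$ on $(t_{j+1},t_j]$ and to zero for $t>t_0$. This is an isometry into $L^2(\mathbb R)$, and the indices $j<N$ correspond to $t>\tau$. Let $u(z)$ be the image of $(u_j(z))_{j\ge0}$. Let $B$ be the $N\times N$ matrix $B_{jk}=\sum_nu_j(n)u_k(n)/(n+1)!$. The following two lemmas are proved in Appendices \ref{appA} and \ref{appB}.

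\begin{lemma}\label{vec}
Fix $T>0$. For each $z\in\mathbb C$, $u(z)\to\varphi_z$ in $L^2(-T,\infty)$ as $a\to\infty$. For $a\ge16(T+1)^2$ the norms in this space are bounded, locally uniformly in $z$, and
\begin{equation}\label{normbound}
\|u(z)\|\le C_T\,\frac{\Gamma(-\mathrm{Re}\,z)}{|\Gamma(-z)|}\qquad(\mathrm{Re}\,z<0)\,,
\end{equation}
with a constant $C_T$ depending only on $T$.
\end{lemma}

\begin{lemma}\label{trace}
As $a\to\infty$, $\Tr B=\frac12\ln a+R(\tau)+o(1)$, uniformly for $\tau\ge-T$.
\end{lemma}

\noindent\emph{Proof of Theorem \ref{scaling}.} Extend all operators by zero to $L^2(\mathbb R)$. Take any sequence with $a\to\infty$, $b\to b_*$ and $\tau\to\tau_*\in[-T,+\infty]$, and set $A_\infty=B_\infty=0$.

Let $U:\ell^2\to L^2(\mathbb R)$ send the $n$th basis vector to $\mathbf 1_{(\tau,\infty)}u(n)/\sqrt{n!}$. By the second relation in \eqref{orth}, $U$ is a contraction. By Lemma \ref{vec}, it converges strongly to the corresponding map built from $\varphi_n$ and $\tau_*$. Approximating by finite rank, we see that $U\,\mathrm{diag}(d_n)\,U^*$ converges in Hilbert--Schmidt norm if $(d_n)\in\ell^2$, and in trace norm if $(d_n)\in\ell^1$. The first case gives $B\to B_{\tau_*}$. The second applies to $d_n=\varepsilon_n-\kappa/(n+1)$, which by \eqref{eps} is a continuous $\ell^1$-valued function of $b$.

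Next consider the integral against $m$. On the line $z=-1/2+iv$, \eqref{normbound} gives $\|u(z)\|^2\le C_T^2\cosh\pi v$, and \eqref{Wbound} gives $|W(b+iv)|\le e^{b+\pi|v|/2}$. The trace norm of the integrand is therefore $\mathcal O(e^{-\pi|v|/2})$. On the real segment it is bounded. The same bounds hold for $\varphi_z$, and by dominated convergence the integral converges in trace norm.

We have shown that $A\to A_{\tau_*}$ in Hilbert--Schmidt norm and $A-\kappa B\to A_{\tau_*}-\kappa B_{\tau_*}$ in trace norm. The same arguments show that the limiting operators are continuous, in these norms, in $(b,\tau)\in[0,\infty)\times(-\infty,+\infty]$.

It remains to see that the limiting determinant is positive. By \eqref{G}, $I+A$ is self-adjoint and dominates the part of the Gram integral over any $(0,L)$. In the limit, for finite $\tau_*$ and $f\in L^2(\tau_*,\infty)$,
\[
\langle f,(I+A_{\tau_*})f\rangle\ge\int_0^L|\langle f,\varphi_{x-c}\rangle|^2\,W(x)\,dx\,.
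\]
If the left side vanishes, then by continuity in $x$ the function $f$ is orthogonal to all the $\varphi_n$, so $f=0$. Hence $I+A_{\tau_*}$ is positive and invertible, and $\det_2(I+A_{\tau_*})>0$.

Finally, Theorem \ref{charlier} gives
\[
Q_N=\det\nolimits_2(I+A)\;e^{\Tr(A-\kappa B)}\;e^{\kappa\Tr B}\,.
\]
The first two factors have the same positive limit as their counterparts in \eqref{F}, and this limit is $1$ if $\tau_*=\infty$. Lemma \ref{trace} handles the third factor. Every admissible sequence has a subsequence of the kind considered, so \eqref{Qlim} is uniform. \done

We will need the following consequence. If $N\to\infty$ and $\tau\ge-T$, then
\begin{equation}\label{slow}
a'=a\,(1+\mathcal O(1/N))\quad\Longrightarrow\quad Q_N(a',b)\sim Q_N(a,b)\,.
\end{equation}
Indeed, $\tau'-\tau=\mathcal O(\sqrt a/N)$. This tends to zero if $\tau$ stays bounded. If $\tau\to\infty$, then $\tau'/\tau-1=\mathcal O\big(1/N+1/(a-N)\big)\to0$.

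\subsection{The delay Painlev\'e equation}

\begin{theorem}\label{painleve}
For real $b\ge1$ put
\[
y(b,\tau)=\frac{F_b(\tau)^2}{F_{b+1}(\tau)F_{b-1}(\tau)}\,,\qquad p(b,\tau)=-\int_b^{b+1}\frac{s\,ds}{y(s,\tau)}\,.
\]
Then $y$ satisfies \eqref{dP} for $b\ge2$ and all real $\tau$. Moreover, for $b\ge1$,
\begin{equation}\label{sigma}
\partial_\tau\ln\frac{F_{b+1}}{F_b}=p\,,\qquad2\,\partial_\tau^2\ln F_b=b+\frac12+\tau p-p^2-\partial_\tau p\,.
\end{equation}
\end{theorem}

\proofof Fix $b\ge1$, and let a superscript $+$ denote the shift $b\to b+1$. Let $P_N$ be the monic orthogonal polynomials for $a^xW(x)$, with squared norms $h_N=H_{N+1}/H_N$. Orthogonality gives
\[
P_N=P_N^++\frac{h_N}{h_{N-1}^+}P_{N-1}^+\,,\qquad xP_N^+=P_{N+1}+\frac{h_N^+}{h_N}P_N\,.
\]
By Heine's formula, the coefficient of $x^{N-1}$ in $P_N$ is $-a\partial_a\ln H_N$. By \eqref{Q}, $h_N=e^aa^{N+c}N!\,\varrho_N$ with $\varrho_N=Q_{N+1}/Q_N$. Put
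\[
\xi=\ln(\varrho_N^+/\varrho_N)\,,\qquad\eta=\ln(\varrho_N/\varrho_{N-1}^+)\,.
\]
Comparing subleading coefficients in the two polynomial identities, we obtain
\begin{align}
a\partial_a\ln(Q_N^+/Q_N)&=N(e^\eta-1)\,,\label{e1}\\
c+a\partial_a\ln\varrho_N&=a(e^\xi-1)+N(e^\eta-1)\,.\label{e2}
\end{align}
Identity \eqref{DJ}, taken at $b+1$, becomes
\begin{equation}\label{e3}
1-\frac1{E_N^+}=\frac Na\,e^{\eta^+-\xi}\,.
\end{equation}

Now let $a\to\infty$ with $\tau$ bounded. All limits below are locally uniform in $\tau$. The second difference of $\kappa$ in $b$ is $1$, so Theorem \ref{scaling} gives $E_N(b)\sim\sqrt a/y(b,\tau)$. Integrating \eqref{toda} over $[b,b+1]$, we get
\begin{equation}\label{e4}
a\partial_a\ln(Q_N^+/Q_N)=\sqrt a\,\big(p+o(1)\big)\,.
\end{equation}
Since $a\partial_a\tau\sim\sqrt a$, a further integration in $a$ at fixed $N$ yields the first equation in \eqref{sigma}.

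By \eqref{e1} and \eqref{e4}, $\sqrt a\,\eta\to p$. Then \eqref{e3} gives $\sqrt a\,\xi\to p^++y^+-\tau$. But $\xi$ is the increment of $\ln(Q_N^+/Q_N)$ under $N\to N+1$, which lowers $\tau$ by $1/\sqrt a$. Summing over $N$ at fixed $a$ shows that the limit of $\sqrt a\,\xi$ must also equal $-p$. Hence
\begin{equation}\label{e5}
y^+=\tau-p-p^+\,,
\end{equation}
which is \eqref{dP} at $b+1$.

Next expand the exponentials in \eqref{e2} to second order, and use $a\xi+N\eta=a(\xi+\eta)-\tau\sqrt a\,\eta$. The result is
\[
c+a\partial_a\ln\frac{Q_{N+1}}{Q_N}=a\ln\frac{Q_{N+1}^+Q_{N-1}^+}{(Q_N^+)^2}-\tau p+p^2+o(1)\,.
\]
Put $a=a_0+t\sqrt{a_0}$ and $N=a_0+t'\sqrt{a_0}$ with $a_0\to\infty$. Then $\ln Q_N-\frac\kappa2\ln a_0\to\ln F_b(t-t')$ locally uniformly. Multiply the last display by a smooth compactly supported function of $(t,t')$, then integrate and sum by parts. In the sense of distributions,
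\[
c-\partial_\tau^2\ln F_b=\partial_\tau^2\ln F_{b+1}-\tau p+p^2\,,
\]
which is the second equation in \eqref{sigma}.

This equation holds classically. For $b\ge2$, the derivative $\partial_\tau\ln y(b)=p(b-1)-p(b)$ is jointly continuous, so $y$ and $p$ are $C^1$ in $\tau$. By \eqref{e5}, $p$ is then $C^1$ for $b\ge1$, and $\ln F_b$ is $C^2$. \done

The function $y$ determines every $F_b$. For $b\ge1$ this follows from \eqref{sigma} and $F_b\sim\tau^{-\kappa}$. For $0\le b<1$ one uses $F_b=F_{b+1}^2/(y(b+1)F_{b+2})$.

Differentiating \eqref{dP}, we find that $w(b)=b/y(b,\tau)$ satisfies
\begin{equation}
w(b+1)-w(b-1)=\frac{w(b)-b\,w'(b)}{w(b)^2}\,,\qquad b>2\,.
\end{equation}
Delay Painlev\'e equations go back to \cite{QCS,GRM}. This one belongs to a family that Halburd and Korhonen \cite{HK} singled out by the growth of its meromorphic solutions. It plays here the role that Painlev\'e II plays for the Tracy--Widom law.

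As a check, formal iteration of \eqref{dP} at large $\tau$ gives $y=\tau+2b/\tau+\cdots$ and $p=-c/\tau+2(b^2+b+\frac13)/\tau^3+\cdots$. The right side of the second equation in \eqref{sigma} is then $(b^2-\frac1{12})/\tau^2+\cdots$. This equals $2\kappa/\tau^2$, so the equations reproduce the constant that entered through Stirling's series.

\section{Distribution of the von Neumann entropy}\label{dist}

\subsection{Probability of nearly maximal entanglement}

We parametrize the deficit by an inverse temperature $r$:
\begin{equation}\label{par}
\delta=\frac\mu r+\ln\Big(1-\frac\nu r\Big)\,,\qquad a=\frac{r-\nu}N\,,\qquad\tau=\frac{a-N}{\sqrt a}\,.
\end{equation}
The condition $\tau\ge-T$ implies $r\ge\frac32N^2-\mathcal O(N^{3/2})$. For large $N$, $\delta$ decreases strictly to $0$ on this range; see \eqref{var} below. For bounded $\tau$, Taylor expansion gives $\tau=9\sqrt N(\delta_c-\delta)+o(1)$. The range $\tau\ge-T$ is therefore
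\[
0<\delta\le\delta_c+\frac{T+o(1)}{9\sqrt N}\,.
\]

\begin{theorem}\label{tail}
Fix $b=M-N\ge0$ and $T>0$. As $N\to\infty$, uniformly for $\tau\ge-T$,
\begin{equation}\label{main}
P(S_{\rm vN}\ge\ln N-\delta)\sim a^{\kappa/2}F_b(\tau)\;\frac{e^{N^2/2}\,(r-\nu)^\nu\,r^{1-\mu}}{\pi N Z_N\sqrt{2(r-N^2)}}\,,
\end{equation}
with $Z_N$ as in \eqref{radial}.
\end{theorem}

\proofof We must invert two Laplace transforms. In both cases convexity allows us to work with real parameters only. Take any sequence $r=r_N$ with $\tau\ge-T$, and put $n=Na=r-\nu$.

\emph{Step 1: fixing the trace.} Let $f_N$ be the density of $v=(s-r)/\sqrt n$ under \eqref{gas}. By \eqref{radial}, for real $\theta$,
\[
\int e^{\theta v}f_N(v)\,dv=\exp\big(ne^{\theta/\sqrt n}-n-\theta\sqrt n\big)\,\frac{Q_N(ae^{\theta/\sqrt n},b)}{Q_N(a,b)}\,.
\]
Since $n\ge N^2/2$ for large $N$, \eqref{slow} shows that this tends to $e^{\theta^2/2}$. So $f_N$ converges weakly to the standard normal density.

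The function $\ln\E\{e^{-sX}\}$ is convex in $s$. On any bounded interval and for large $N$, \eqref{radial} therefore gives
\[
(\ln f_N)''\ge-n\Big(\frac{\mu}{s^2}+\frac1s\Big)\ge-3\,.
\]
Hence $g(v)=e^{2v^2}f_N(v)$ is convex there. Writing $\overline g(J)$ for its average over $J$, convexity gives
\[
2\,\overline g([0,\epsilon])-\overline g([0,2\epsilon])\le g(0)\le\overline g([-\epsilon,\epsilon])\,.
\]
Let $N\to\infty$ and then $\epsilon\to0$. Weak convergence implies $f_N(0)\to(2\pi)^{-1/2}$, which by \eqref{radial} means
\begin{equation}\label{L}
\mathcal L(r):=\frac{\E\{e^{-rX}\}}r\sim\frac{Q_N(a,b)\,e^{\Psi(r)}}{Z_N\sqrt{2\pi n}}\,,\qquad\Psi(r)=(r-\mu)\ln r-(r-\nu)\ln(r-\nu)-\nu\,.
\end{equation}

\emph{Step 2: fixing the entropy.} The function
\begin{equation}\label{dens}
x\mapsto e^{-rx}\,P(X\le x)/\mathcal L(r)
\end{equation}
is a probability density, and it is log-concave by \eqref{LC}. We have $\Psi'(r)=-\delta$ and
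\begin{equation}\label{var}
\sigma^2:=\Psi''(r)=\frac{N^2r/2-\mu\nu}{r^2(r-\nu)}\,.
\end{equation}
In our range, $\sigma$ lies between two positive multiples of $N/r$, and $\Psi'''=\mathcal O(N^2/r^3)$.

Under \eqref{dens}, the average of $e^{-\theta(x-\delta)/\sigma}$ is $e^{\theta\delta/\sigma}\mathcal L(r+\theta/\sigma)/\mathcal L(r)$. The shift $\theta/\sigma$ changes $r$, $n$ and $a$ by factors $1+\mathcal O(1/N)$. By \eqref{L}, \eqref{slow} and Taylor's formula, the average tends to $e^{\theta^2/2}$. So $(x-\delta)/\sigma$ is asymptotically standard normal.

Log-concave densities that converge weakly to a continuous density converge uniformly \cite{CS}. Evaluating at $x=\delta$, we get
\[
P(X\le\delta)\sim\frac{e^{r\delta}\mathcal L(r)}{\sqrt{2\pi}\,\sigma}\sim\frac{Q_N(a,b)\,e^{r\delta+\Psi(r)}}{2\pi Z_N\,\sigma\sqrt n}\,.
\]
To finish, insert \eqref{Qlim} together with
\[
r\delta+\Psi(r)=\frac{N^2}2+\nu\ln(r-\nu)-\mu\ln r\,,\qquad\sigma\sqrt n\sim\frac Nr\sqrt{\frac{r-N^2}2}\,.
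\]
The sequence $r_N$ was arbitrary, so the result is uniform. \done

\subsection{Square systems and the order of the transition}

Define $I_0(\delta)$ parametrically, for $\gamma>1$, by
\begin{equation}\label{I0}
\delta=\frac1\gamma+\ln\Big(1-\frac1{2\gamma}\Big)\,,\qquad I_0=\ln\gamma-\frac12\ln\Big(\gamma-\frac12\Big)-\frac14\,.
\end{equation}
The point $\delta_c$ corresponds to $\gamma=3/2$. For $M=N$, put $r=\gamma N^2$, so that $a=N(\gamma-\frac12)$. The asymptotics of the gamma and Barnes functions give $Z_N^{-1}\sim\sqrt{2\pi}\,N^{N^2-11/12}e^{-N^2/4-\zeta'(-1)}$. For $\tau\ge-T$, \eqref{main} becomes
\begin{equation}
P(S_{\rm vN}\ge\ln N-\delta)\sim\frac{\gamma\,e^{-\zeta'(-1)}}{\sqrt{\pi(\gamma-1)}}\;N^{-11/12}\,a^{-1/48}F_0(\tau)\,e^{-N^2I_0(\delta)}\,.
\end{equation}
For fixed $\delta<\delta_c$, the factor $a^{-1/48}F_0(\tau)$ tends to $[(2\gamma-3)/(2\gamma-1)]^{1/24}$. For bounded $\tau$ we obtain \eqref{intro}. The power of $N$ in the prefactor thus changes from $-11/12$ to $-15/16$ at the transition.

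Beyond the critical window we prove only the exponential rate, which confirms the saddle-point solution of \cite{FFPPY}. The proof is in Appendix \ref{appC}.

\begin{theorem}\label{rate}
For fixed $b\ge0$ and $0<\delta<1/2$, we have $N^{-2}\ln P(X\le\delta)\to-I(\delta)$. Here $I=I_0$ for $\delta\le\delta_c$, while for $\delta\ge\delta_c$
\begin{equation}\label{I1}
\delta=\frac{q+1}{q+2}-\ln\Big(1+\frac q2\Big)\,,\qquad I=\frac{q^2}4-\frac q2+\ln\Big(1+\frac q2\Big)\,,\qquad0<q\le1\,.
\end{equation}
\end{theorem}

On both branches $I'(\delta)=-\gamma$, with $\gamma=q+q^2/2$ on the second. At $\gamma=3/2$, the first three derivatives of $\delta(\gamma)$ are $-\frac19,\frac1{27},\frac29$ for \eqref{I0} and $-\frac19,\frac1{27},-\frac1{36}$ for \eqref{I1}. So $I$ is $C^3$, and its fourth derivative jumps at $\delta_c$.

\subsection{The smallest Schmidt eigenvalues at the transition}

\begin{theorem}\label{edge}
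Fix $b=M-N\ge0$ and $\tau\in\mathbb R$, and condition the random state on $S_{\rm vN}\ge\ln N-\delta_c+\tau/(9\sqrt N)$. As $N\to\infty$, the points $\frac32N^2\lambda_i$ converge in law, in the vague topology on $[0,\infty)$, to the determinantal process with kernel
\begin{equation}\label{kernel}
\mathcal K_\tau(x,x')=\sqrt{W(x)W(x')}\;\big\langle\varphi_{x-c},(I+A_\tau)^{-1}\varphi_{x'-c}\big\rangle_{L^2(\tau,\infty)}\,.
\end{equation}
\end{theorem}

\proofof Choose $r$ and $a$ from \eqref{par} for the given deficit $\delta$. Then $r\sim\frac32N^2$ and $(a-N)/\sqrt a\to\tau$.

First consider \eqref{gas} at any $a'=a(1+\mathcal O(1/N))$. It is determinantal, with kernel
\[
\sqrt{W(x)W(x')}\sum_{j,k<N}u_j(x-c)\,(G^{-1})_{jk}\,u_k(x'-c)\,.
\]
The proof of Theorem \ref{scaling} shows that $(I+A)^{-1}\to(I+A_\tau)^{-1}$ in norm. By Lemma \ref{vec}, the kernels converge to \eqref{kernel} pointwise and are locally uniformly bounded. By Hadamard's inequality, the point processes converge in law. Step 1 above shows that $s/r\to1$ in probability, so the points $r\lambda_i=rx_i/s$ have the same limit.

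Now let $f\ge0$ be continuous, convex and compactly supported on $[0,\infty)$. The function $\chi(\rho)=\exp[-\Tr f(r\rho)]$ is log-concave. Define $Q_N^\chi$ by inserting $\chi$ into the average in \eqref{radial}. By the previous paragraph,
\[
Q_N^\chi(a',b)/Q_N(a',b)\to\Lambda(f)>0\,,
\]
where $\Lambda$ is the Laplace functional of the process \eqref{kernel}.

Steps 1 and 2 used only values $a'=a(1+\mathcal O(1/N))$, the convexity of $\ln\E\{e^{-sX}\}$, and \eqref{LC}. Both convexity properties survive the insertion of $\chi$. Repeating the two steps gives
\[
\E\{\chi\,\mathbf 1(X\le\delta)\}\sim\Lambda(f)\,P(X\le\delta)\,.
\]
So the conditional Laplace functional converges for every such $f$.

These functions form a convex cone containing all the functions $(L-x)_+$. The linear statistics of any finitely many of the latter therefore converge jointly in law. Linear combinations give every continuous, compactly supported, piecewise linear function, and this class suffices for vague convergence in law. \done

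The one-point density of this process is $x^{b-x}$ times an entire function. The factor $x^{-x}$ distinguishes it from the Bessel process, and from the process found when a soft edge meets a hard edge in an analytic potential \cite{CK}.

\section{Conclusions}\label{conc}

We have shown that the Charlier ensemble does for the von Neumann entropy what the Gaussian Unitary Ensemble does in \cite{VPO} for the Schmidt number. For complex random states with fixed $M-N$ and large $N$, it gives the probability of nearly maximal entanglement with its exact prefactor, from maximal entanglement through the critical window of the entropy-driven transition. The window has width $N^{-1/2}$, its crossover function is governed by a delay Painlev\'e equation, and the bottom of the Schmidt spectrum there follows the process \eqref{kernel}.

Some questions remain. We have not found the prefactor for fixed $\delta_c<\delta<1/2$. Matching with Theorem \ref{rate} suggests that $\ln F_b(\tau)\sim\tau^4/96$ as $\tau\to-\infty$, but we have not proved this. Finally, our solution of \eqref{dP} is specified by the determinant \eqref{F}, and it would be useful to characterize it by boundary conditions alone.

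\appendix

\section{Charlier polynomials near $j=a$}\label{appA}

We prove Lemma \ref{vec}. Put $\psi_z(j)=a^{z/2}C_j(z)$, so that $u_j(z)=\sqrt{\pi_j}\,\psi_z(j)$. For $\mathrm{Re}\,z<0$, the binomial theorem and \eqref{Ch} give
\begin{equation}\label{intrep}
\psi_z(j)=\frac1{\Gamma(-z)}\int_0^\infty v^{-z-1}\,e^{-\sqrt a\,v}\Big(1+\frac v{\sqrt a}\Big)^jdv\,.
\end{equation}
Let $0\le j\le a+T\sqrt a$. The inequality $\ln(1+x)\le x-x^2/(2+2x)$, valid for $x\ge0$, implies
\[
-\sqrt a\,v+j\ln\Big(1+\frac v{\sqrt a}\Big)\le Tv-\frac{v}{2\,(1/v+1/\sqrt a)}\,.
\]
The right side is at most $-v$ once $v$ and $\sqrt a$ are both at least $4(T+1)$. The product of the last two factors in \eqref{intrep} is therefore at most $C_Te^{-v}$ for all $v>0$. Thus $|\psi_z(j)|\le C_T\Gamma(-\mathrm{Re}\,z)/|\Gamma(-z)|$, and \eqref{normbound} follows because $\sum_j\pi_j=1$.

If $t_j\to t$, dominated convergence gives
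\[
\psi_z(j)\to\frac1{\Gamma(-z)}\int_0^\infty v^{-z-1}e^{-tv-v^2/2}\,dv=e^{t^2/4}D_z(t)\,.
\]
The difference equation of the Charlier polynomials \cite{KLS} reads
\[
\psi_{z+1}(j)=\Big(t_j+\frac z{\sqrt a}\Big)\psi_z(j)-z\,\psi_{z-1}(j)\,,
\]
and its limit is the recurrence $D_{z+1}=tD_z-zD_{z-1}$. The pointwise convergence thus extends to all complex $z$. The recurrence also gives $|\psi_z(j)|\le C(1+t_j^2)^k$ for $t_j\ge-T$, with $C$ and $k$ uniform for $z$ in a compact set.

By Stirling's formula, the step function of $(1+t_j^2)^k\sqrt{\pi_j}$ converges pointwise to $(1+t^2)^k(2\pi)^{-1/4}e^{-t^2/4}$. Its $L^2$ norm also converges, because the moments of a standardized Poisson variable tend to the Gaussian ones. So it converges in $L^2$. Using it as a dominating sequence completes the proof.

\section{The trace of $B$}\label{appB}

We prove Lemma \ref{trace}. Let $Y$ be a Poisson variable with mean $a$. The polynomial $(C_j(n)-C_j(-1))/(n+1)$ has degree less than $j$, so orthogonality gives
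\[
B_{jj}=\pi_j\,C_j(-1)\sum_{n\ge0}\frac{a^nC_j(n)}{(n+1)!}\,.
\]
By \eqref{Ch}, $\pi_jC_j(-1)=\Pr(Y\le j)$. Integrating the generating function $\sum_nC_j(n)v^n/n!=e^v(1-v/a)^j$ over $[0,a]$ shows that the sum equals $\Pr(Y>j)/(a\pi_j)$. Hence
\begin{equation}\label{Bjj}
B_{jj}=\frac{\Pr(Y\le j)\,\Pr(Y>j)}{a\,\pi_j}\,.
\end{equation}

Let $j<a$. We have $\Pr(Y\le j)/(a\pi_j)=\int_0^\infty e^{-av}(1+v)^jdv$ and $e^{jv}(1-jv^2/2)\le(1+v)^j\le e^{jv}$. Chebyshev's inequality gives $\Pr(Y>j)\ge1-a/(a-j)^2$. Together these yield
\[
\Big|B_{jj}-\frac1{a-j}\Big|\le\frac{2a}{(a-j)^3}\,.
\]
Summing, we find that whenever $t_J\ge1$,
\begin{equation}\label{Bsum}
\sum_{j<J}B_{jj}=\frac12\ln a-\ln t_J+\mathcal O(1/t_J)\,.
\end{equation}
With $J=N$, this proves the lemma along sequences with $\tau\to\infty$.

If $\tau$ stays bounded, use \eqref{Bsum} with $t_J\to L$, where $L$ is large. By \eqref{Bjj} and the local central limit theorem, the terms $J\le j<N$ form a Riemann sum for $\int_\tau^L\Phi(t)\Phi(-t)\,dt/\Phi'(t)$. Letting $L\to\infty$ completes the proof.

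\section{The exponential rate}\label{appC}

We prove Theorem \ref{rate}. In \eqref{gas}, put $a=\theta N$ with $\theta>0$ fixed, and divide the points by $N$. We obtain a Coulomb gas on $[0,\infty)$ with potential $V(x)=x\ln(x/\theta)-x$ and reference measure $x^bdx$. We use two standard facts \cite{Joh98,AGZ}: its empirical measure converges in probability to the equilibrium measure $\omega$ of $V$, and its largest point is bounded in probability.

Following \cite{BR}, we write $\omega$ as a mixture of arcsine laws. Define increasing intervals
\[
J_t=\big[(\sqrt\theta-\sqrt t)^2,(\sqrt\theta+\sqrt t)^2\big]\quad(t\le\theta)\,,\qquad J_t=[0,4\ell]\ \text{ with }\ t=\ell\Big(1+\ln\frac\ell\theta\Big)\quad(t\ge\theta)\,.
\]
Let $\omega_t$ be the arcsine law on $J_t$. Up to a constant, $\int\ln|x-x'|\,\omega_t(dx')$ is the Green function $\mathcal G_t(x)\ge0$, which vanishes on $J_t$.

We claim that $2\int_0^\infty\mathcal G_t(x)\,dt=V(x)-V(\theta)$ for $x\ge0$. Both sides vanish at $x=\theta$, so it suffices to show that $\int|\mathcal G_t'(x)|\,dt=\frac12|\ln(x/\theta)|$. For $0<x\le4\theta$ this integral is
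\[
\int_0^{(\sqrt x-\sqrt\theta)^2}\frac{dt}{\sqrt{(x+\theta-t)^2-4x\theta}}=\frac12\Big|\ln\frac x\theta\Big|\,.
\]
For $x>4\theta$, the range $t\le\theta$ contributes $\frac12\ln(x/\theta)-\mathrm{arcosh}\sqrt{x/4\theta}$. The range $t\ge\theta$ contributes
\[
\int_\theta^{x/4}\frac{2+\ln(\ell/\theta)}{\sqrt{x(x-4\ell)}}\,d\ell=\mathrm{arcosh}\sqrt{\frac x{4\theta}}\,,
\]
as one sees by substituting $v=\sqrt{1-4\ell/x}$. This proves the claim.

For $\omega=\int_0^1\omega_t\,dt$, the function $V(x)-2\int\ln|x-x'|\,\omega(dx')$ thus equals a constant plus $2\int_1^\infty\mathcal G_t(x)\,dt$. It is constant on $J_1$ and larger elsewhere, so $\omega$ is the equilibrium measure.

Let $\gamma$ be the mean of $\omega$. Averaging the midpoints of the $J_t$ gives $\gamma=\theta+\frac12$ for $\theta\ge1$. For $\theta\le1$ it gives $\gamma=q+q^2/2$, where $\theta=qe^{1-1/q}$. Stationarity of the energy under dilations gives $\int xV'(x)\,\omega(dx)=1$. Hence, in probability under \eqref{gas},
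\[
\frac s{N^2}\to\gamma\,,\qquad X\to\delta(\gamma)=\frac1\gamma+\ln\frac\theta\gamma\,.
\]
This is the $\delta$ of \eqref{I0} for $\gamma\ge3/2$ and of \eqref{I1} for $\gamma\le3/2$. It decreases continuously and strictly from $1/2$ to $0$ as $\gamma$ runs over $(0,\infty)$.

The conditional law of $X$ given $s$ is stochastically decreasing in $s$. Comparing with neighboring values of $\theta$, we conclude that $X\to\delta(\gamma)$ in probability also at fixed $s=\gamma N^2$.

For $r=\gamma N^2$, the log-concave density \eqref{dens} is the law of this $X$ plus an independent exponential variable of mean $1/r$. It concentrates at $\delta(\gamma)$, and so its modes tend to $\delta(\gamma)$. At a mode, the concave function $N^{-2}\ln P(X\le x)$ has a supporting line of slope $\gamma$. Its one-sided derivatives therefore converge, locally uniformly on $(0,1/2)$, to the inverse function $\gamma(x)=-I'(x)$.

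Theorem \ref{tail} and Stirling's formula give the limit $-I_0(\delta_c)$ at $x=\delta_c$, for every fixed $b$. Integrating from that point proves Theorem \ref{rate}.

\end{document}
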